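# Manifold Knowledge and Semi-supervised Learning: A Short Proof of Niyogi's Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Niyogi (2013) showed that half-circle labelings of an embedded circle are easy to learn when the embedding is known and cannot be learned uniformly when it is not. We give a short, self-contained proof of both statements. The lower bound uses one plane curve whose pieces can be reflected independently. Averaged over these reflections, any learner is an even function on each piece that holds no data, while the target is odd on almost all of that piece. The argument needs no combinatorial lemma and no probability estimate, and it gives the exact answer: for every sample size, no supervised learner has smaller worst-case risk than the one that always outputs zero. For a known embedding, a single order statistic replaces VC theory and attains the optimal rate $n^{-1/2}$.

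**Keywords:** semi-supervised learning, manifold assumption, minimax rates, symmetrization

## 1. Introduction

When data lie on a manifold, does it help a learner to know which manifold? Niyogi (2013) gave a clean example in which it does. The data are uniform on a circle embedded in Euclidean space, and the two halves of the circle carry opposite labels. His main result (Theorems 2 and 4 of that paper) has two parts. *First*, a learner that knows the embedding achieves risk at most $2\sqrt{3\log(n)/n}$ from $n$ labeled examples. *Second*, without that knowledge the minimax risk is $\Omega(1)$.

The second part is the substantial one. Its proof builds $2^d$ curves from loops, links and a chain. It then discards the samples that meet a link, sorts the others by the number of chain segments they meet, and counts disagreements in a separate combinatorial lemma.

Several later works are closely related. Azizyan et al. (2013) prove a lower bound for a different class by attaching "tendrils" to the top or bottom of a cube and applying the lemma of Assouad (1983). Fraser (2016) studies gaps of this kind abstractly, through a uniform shattering dimension, and Globerson et al. (2017) obtain a separation for algebraic sets. The briefest account of the circle example that we know is that of Mey and Loog (2019), who illustrate why the labelings have infinite VC dimension. This explains the result but does not prove it. The VC lower bound is free to choose the marginal, whereas here the marginal must be uniform on a curve that changes with the labeling.

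We prove the lower bound by symmetry. Our hard problems are the images of one problem under a group of piecewise reflections. Reflections preserve length, so all the images have uniform marginals and equal halves. The bound then holds sample by sample, because $n$ points can occupy at most $n$ pieces of the curve.

The plan of hiding one bit in each of many pieces is Niyogi's, and goes back to arguments of Assouad's type. The teeth of our curve resemble the tendrils of Azizyan et al. Averaging a procedure over a finite group is classical in decision theory (Ferguson, 1967), and the error of a predictor whose symmetry conflicts with the labels is studied by Wang et al. (2023). What we believe to be new is the reflectable curve, the resulting proof, and the exact value of the supervised risk. No result from these works is used below.

**Plan of the paper:** Section 1.1 defines the two minimax risks. Section 2 describes the class of problems, proves the two bounds, and compares the argument with the original. Section 3 concludes.

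### 1.1 The Minimax Framework

Let $X=\mathbb R^D$ with $D\ge2$. A learning problem is a distribution $p$ on $X\times\{-1,+1\}$, with marginal $p_X$ and regression function $m_p(x)=E[y\mid x]$. A learner $A$ receives $n\ge1$ independent examples $\bar z=((x_1,y_1),\dots,(x_n,y_n))$ from $p$ and returns a measurable function $A(\bar z):X\to\mathbb R$. Its *risk* on $p$ is $E_{\bar z}\|A(\bar z)-m_p\|_{L^2(p_X)}$.

Suppose that $\mathcal P=\bigcup_{\mathcal M}\mathcal P_{\mathcal M}$, where the problems in $\mathcal P_{\mathcal M}$ have uniform marginal on the manifold $\mathcal M$. The quantities to be compared are

$$R(n,\mathcal P)=\inf_A\,\sup_{\mathcal M}\,\sup_{p\in\mathcal P_{\mathcal M}}E_{\bar z}\|A(\bar z)-m_p\|_{L^2(p_X)},$$

$$Q(n,\mathcal P)=\sup_{\mathcal M}\,\inf_A\,\sup_{p\in\mathcal P_{\mathcal M}}E_{\bar z}\|A(\bar z)-m_p\|_{L^2(p_X)}.$$

In $Q$ the learner may depend on the manifold, and in $R$ it may not.

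## 2. The Example: Embeddings of the Circle

Write $S^1=\mathbb R/2\pi\mathbb Z$. The manifolds are the images $\mathcal M=\phi(S^1)$ of smooth isometric embeddings $\phi:S^1\to X$, that is, the smooth simple closed curves of length $2\pi$. For $a\in S^1$, let $h_a$ equal $+1$ on the arc $[a,a+\pi)$ and $-1$ elsewhere. The class $\mathcal P_{\mathcal M}$ consists of the laws of

$$(\phi(\theta),\,h_a(\theta)),\qquad \theta\text{ uniform on }S^1,$$

as $a$ ranges over $S^1$. Since $h_a(\theta)=\operatorname{sign}(\sin(\theta-a))$ except at two points, $\mathcal P=\bigcup_{\mathcal M}\mathcal P_{\mathcal M}$ is exactly Niyogi's class.

### 2.1 Upper Bound on $Q(n,\mathcal P)$

On a known curve, the task reduces to the textbook problem of estimating the endpoint of a uniform distribution. Optimality follows from the usual two-point comparison.

**Theorem 1** *For every $n\ge1$,*

$$\frac1{\sqrt{8n}}\le Q(n,\mathcal P)\le\frac2{\sqrt{n+1}}.$$

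**Proof** The learner identifies $\mathcal M$ with $S^1$ by arc length. Let $h_a$ be the target. Moving each negative example to its antipode gives $n$ independent uniform points of $[a,a+\pi)$. The first of them along this arc is $a+\delta$, where $E\delta=\pi/(n+1)$. The learner can recognize it as the only one of the points $t$ for which $[t,t+\pi)$ contains them all. It outputs $h_{a+\delta}$, which differs from $h_a$ on two arcs of length $\delta$. By Jensen's inequality,

$$E\|h_{a+\delta}-h_a\|_{L^2(p_X)}=E\sqrt{4\delta/\pi}\le 2/\sqrt{n+1}.$$

For the other inequality, label the same $n$ uniform points by $h_0$ and by $h_{\pi/(2n)}$. These targets differ on a set of probability $1/(2n)$, so their distance is $\sqrt{2/n}$. With probability at least $1/2$, no point falls in that set. Any learner then gives the same output for both targets, and its two errors add up to at least $\sqrt{2/n}$. One of its two risks is therefore at least $\frac14\sqrt{2/n}=1/\sqrt{8n}$. ■

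**Remark 2** *Theorem 1 implies Niyogi's bound $2\sqrt{3\log(n)/n}$ for all $n\ge2$. At $n=1$ that expression vanishes and is not a valid bound. His statement also calls the rate optimal. Theorem 1 shows that this is true of the power $n^{-1/2}$, while the logarithm can be removed.*

### 2.2 Lower Bound on $R(n,\mathcal P)$

**Theorem 3** *For every $n\ge1$ and every $D\ge2$,*

$$R(n,\mathcal P)=1.$$

The proof uses one explicit curve, given in Construction 1 below and drawn in Figure 1.

**Proof** The learner that outputs $0$ has risk $1$ on every problem, so only the lower bound needs proof. We work in a fixed plane of $X$.

Fix an integer $d>n$. Given disjoint open vertical strips $U_1,\dots,U_d$, let $r_i$ be the map that reflects $U_i$ in its midline and fixes all other points. These maps are commuting involutions and generate a group $G$ of order $2^d$. Construction 1 supplies such strips and a problem $p\in\mathcal P$, with marginal $\mu$ and regression function $m$, that have two properties.

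**(a)** For each $g\in G$, the law $p_g$ of $(gx,y)$, where $(x,y)\sim p$, belongs to $\mathcal P$.

**(b)** Each $U_i$ contains a part $V_i$ of the curve, with $\mu(V_i)\ge1/(d+5)$, that $r_i$ maps onto itself, preserving $\mu$ and reversing the sign of $m$.

Let $A$ be any learner. If $\bar z$ is a sample from $p$, then $g\bar z=((gx_j,y_j))_{j\le n}$ is a sample from $p_g$. The risk of $A$ on $p_g$ is therefore $E_{\bar z}\|A(g\bar z)\circ g-m\|_{L^2(\mu)}$. Fix any $\bar z$ and put

$$f(x)=2^{-d}\sum_{g\in G}A(g\bar z)(gx).$$

At least $d-n$ strips contain no sample point. For such a strip $U_i$ we have $r_i\bar z=\bar z$, so replacing $g$ by $gr_i$ in the sum shows that $f(r_ix)=f(x)$. By (b), every $x\in V_i$ satisfies

$$|f(x)-m(x)|+|f(r_ix)-m(r_ix)|=|f(x)-1|+|f(x)+1|\ge2.$$

Integrating over $V_i$ gives $\int_{V_i}|f-m|\,d\mu\ge\mu(V_i)$. The triangle inequality and a sum over the empty strips now yield

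$$2^{-d}\sum_{g\in G}\|A(g\bar z)\circ g-m\|_{L^1(\mu)}\;\ge\;\|f-m\|_{L^1(\mu)}\;\ge\;\frac{d-n}{d+5}.\tag{1}$$

The $L^2(\mu)$ norm dominates the $L^1(\mu)$ norm. Taking expectations in (1), we find that $A$ has risk at least $(d-n)/(d+5)$ on some $p_g$, which lies in $\mathcal P$ by (a). Let $d\to\infty$. ■

```
     +++++++++++++  ++++          ++++  +++++++++++++
        ----     +  +                +  +     ----
        -  -     +  +                +  +     -  -
        -  -     +  +                +  +     -  -
        -  -     +  +                +  +     -  -
        -  -     ++++                ++++     -  -
     ----  -------------          -------------  ----
```

*Figure 1: A tile (left) and its mirror image (right), drawn with their labels. Both have $+1$ along the top and $-1$ along the bottom. They share four long vertical segments, on which their labels are opposite.*

**Construction 1.** Put $H=d+2$, and let $\Gamma$ be the polygonal path through

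$$(-3,H),\quad(1,H),\quad(1,1-H),\quad(2,1-H),\quad(2,H),\quad(3,H).$$

This is a horizontal line with one long tooth, and its length is $4d+12$. A *tile* consists of $\Gamma$, labeled $+1$, and the disjoint path $-\Gamma=\{-x:x\in\Gamma\}$, labeled $-1$.

Place $d$ tiles in a row, centered at $(6i,0)$ for $i=1,\dots,d$, and let $U_i=(6i-3,6i+3)\times\mathbb R$. At each end of the row, join the upper path to the lower one by a *cap* that goes one unit outward, $2H$ units down, and one unit back. Label the right cap $+1$ and the left cap $-1$. The result is a simple closed polygon of length

$$2d(4d+12)+2(2d+6)\le 8d(d+5).$$

Round all its corners in the same way. Specifically, view each corner as the graph of $|t|$, and convolve that function with a fixed smooth even probability density supported in $[-\frac18,\frac18]$. Slopes stay in $[-1,1]$, so the length does not increase. The change is confined to the disc of radius $\frac14$ about the corner. These discs are disjoint and each meets only its own two sides, so we obtain a smooth simple closed curve $\mathcal M$. Let $p$ be the law of a uniform point of $\mathcal M$ together with its label.

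*Property (a).* The curve $g\mathcal M$ is the same row with some tiles mirrored. A mirrored tile still consists of two disjoint arcs, horizontal near their ends, with the positive arc joining the upper endpoints and the negative arc joining the lower ones. Hence $g\mathcal M$ is smooth, simple and closed. Each label occupies a single arc, made of one cap and $d$ congruent copies of the rounded $\Gamma$, and so covers exactly half of the curve. Since $g$ is a piecewise isometry, $g\mathcal M$ has the same length as $\mathcal M$, and $g$ carries the uniform measure to the uniform measure. One rescaling of the whole picture makes this common length $2\pi$, and then every $p_g$ lies in $\mathcal P$.

*Property (b).* In the coordinates before rescaling, take

$$V_i=\{6i-2,\ 6i-1,\ 6i+1,\ 6i+2\}\times[-d,d].$$

These four segments lie on the sides of the teeth and are untouched by the rounding. The reflection $r_i$ exchanges the two on the left, labeled $-1$, with the two on the right, labeled $+1$. Their total length is $8d$, so $\mu(V_i)\ge 8d/(8d(d+5))=1/(d+5)$. ■

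### 2.3 Discussion

In Niyogi's construction, changing a hidden bit reroutes the links and so changes the marginal. His proof must therefore keep the links short and bound the probability that the whole sample avoids them. Here the map $g$ carries the sample along with the curve. A point that lands anywhere in a tile costs that one tile and nothing more, so no samples have to be excluded. The sorting of samples and the counting lemma are replaced by the identity $f\circ r_i=f$.

We add three remarks on the scope of the argument.

1. Inequality (1) is an $L^1$ bound. For a learner with values in $\{-1,+1\}$, the $L^1$ error is twice the probability of misclassification. The minimax classification error on $\mathcal P$ is therefore exactly $1/2$, which a constant classifier attains.

2. Since (1) holds for every learner and every sample, it can be averaged over a random seed. Theorem 3 thus covers randomized learners.

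3. As in the original, the hard curves depend on $n$ and obey no curvature bound that is uniform in $n$. Theorem 3, applied with $n+k$ in place of $n$, shows that a fixed number $k$ of extra unlabeled points cannot lower the worst-case risk. This is an instance of an observation of Göpfert et al. (2019).

## 3. Conclusions

For half-circle labelings of smoothly embedded circles, in every ambient dimension $D\ge2$, the minimax risk is of order $n^{-1/2}$ when the curve is known and exactly $1$ when it is not. The first fact comes from the minimum of $n$ uniform variables. The second comes from a tile whose mirror image occupies almost the same points with the opposite labels. Together they give Niyogi's separation with both bounds sharpened.
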